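# Predictable Step Sizes Can Trap Stochastic Gradient Methods at Strict Saddles: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much freedom the step size of stochastic gradient descent (SGD), stochastic heavy-ball (SHB) and stochastic Nesterov's accelerated gradient (SNAG) can be given before almost sure saddle avoidance is lost. Let each step size be chosen from the past of the run, subject to $a_n\le\alpha_n\le b_n$. Under unbiased, locally bounded and uniformly exciting noise, avoidance of strict saddles is guaranteed if and only if $\sum_n a_n^{3/2}b_n^{-1/2}=\infty$. When the series converges, every nondegenerate index-one saddle of every smooth objective can be turned into a trap by steps that satisfy the Robbins–Monro conditions. Consequently, for history-dependent steps, the upper bound in the usual hypothesis $\alpha_n=\Theta(n^{-p})$ can be weakened to $\alpha_n\to0$ exactly when $p\le 2/3$. We also obtain traps from a scheduler that stores one running statistic and sees only the sampled gradients.

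## 1 Introduction

Liu and Yuan (2023) proved that SGD, SHB and SNAG almost surely avoid strict saddle manifolds. The convergence part of their argument needs only the Robbins–Monro conditions $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The avoidance part needs $\alpha_n=\Theta(n^{-p})$ with $1/2<p\le1$. Learning rates are often adjusted in response to the run, and supermartingale proofs of convergence allow this as long as each step is fixed before the next sample is drawn (Robbins and Siegmund, 1971). Such *predictable* steps introduce no bias, so one might expect avoidance to tolerate them too.

We show that avoidance can fail, and we find exactly how wide the range $[a_n,b_n]$ of permitted steps may be. For $n^{-p}\le\alpha_n\le n^{-q}$, avoidance is guaranteed if and only if $3p-q\le2$. The threshold cuts through the range considered by Liu and Yuan. For example, the schedules $n^{-0.95}$ and $n^{-0.8}$ each avoid strict saddles, but switching between them can produce convergence to one. The switching rule responsible looks like an acceleration heuristic: it takes the larger step when recent gradients indicate a consistent direction.

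### 1.1 Related work

Nonconvergence to unstable equilibria goes back to Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). Mertikopoulos et al. (2020) treated strict saddle manifolds for SGD with polynomial steps, and Liu and Yuan (2023) added momentum. Barakat et al. (2021) covered momentum methods with convergent adaptive preconditioners. Raimond and Tarrès (2023) allow very general deterministic schedules, and Qiu et al. (2026) replace excitation by random initialization. Renlund (2010) admits random steps between $c/n$ and $C/n$ in dimension one. In these results the steps are deterministic or asymptotically within constant factors of a deterministic sequence. Step-size bands were studied by Wang and Yuan (2021) and Wang and Johansson (2021), whose theorems concern convergence rates.

Known examples of convergence to undesirable points use constant steps with noise vanishing at the limit (Ziyin et al., 2022), a scaling correlated with the current sample (Reddi et al., 2018), or a nonsmooth objective (Li and Hu, 2026; Li, 2026). Ours use none of these. We know of no earlier threshold for avoidance under predictable steps.

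The idea of moving slowly near a target and quickly away from it comes from work on controlled martingales (McNamara, 1985; Gurel-Gurevich et al., 2014; Armstrong and Zeitouni, 2016). There the ratio of the available variances is fixed, there is no repelling drift, and the probability of being at the target tends to zero. Our avoidance proof retains Pemantle's two stages, departure followed by no return, with a new Lyapunov function for the first stage.

## 2 Problem formulation and assumptions

### 2.1 Objective and saddle points

We seek to minimize $f:\mathbb R^d\to\mathbb R$.

**Assumption 1 (Smoothness).** The function $f$ is $C^\infty$.

Our arguments are local, so we do not need the Lipschitz gradient, asymptotic non-flatness and ABC conditions of Liu and Yuan (2023). The counterexample in Corollary 3 satisfies them anyway.

The *index* of a critical point is the number of negative eigenvalues of its Hessian. A *strict saddle point* is a critical point of positive index, and it is *nondegenerate* if its Hessian is invertible. Following Mertikopoulos et al. (2020), a *strict saddle manifold* is a smooth connected component of the critical set that consists of strict saddle points and on which the nonzero Hessian eigenvalues are bounded away from zero. We consider compact ones. Compactness is automatic under asymptotic non-flatness.

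### 2.2 Stochastic gradient oracle

At time $n$ the method observes $g_n=\nabla f(x_n;\xi_n)$, where the $\xi_n$ are i.i.d. and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$. The $\sigma$-field $\mathcal F_n$ contains everything determined before $\xi_n$ is drawn, and $\xi_n$ is independent of it. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $\zeta_n=g_n-\nabla f(x_n)$. We use the following two assumptions of Liu and Yuan.

**Assumption 2 (Local boundedness).** On each compact set of points $x$, the norm $\|\nabla f(x;\xi)\|$ is almost surely bounded by a constant.

**Assumption 3 (Uniform excitation).** There is $\sigma>0$ such that $\mathbb E\langle\nabla f(x;\xi)-\nabla f(x),\ell\rangle^+\ge\sigma$ for all $x$ and all unit vectors $\ell$.

Thus, for every $\mathcal F_n$-measurable unit vector $\ell$,
$$\mathbb E_n\zeta_n=0,\qquad \mathbb E_n\langle\zeta_n,\ell\rangle^2\ge\sigma^2.\tag{1}$$

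### 2.3 Momentum methods with predictable step sizes

Fix $\beta\in[0,1)$. The methods are
$$v_{n+1}=\beta v_n-\alpha_ng_n,\qquad x_{n+1}=\begin{cases}x_n+v_{n+1}&\text{(SHB)},\\ x_n+\beta v_{n+1}-\alpha_ng_n&\text{(SNAG)},\end{cases}\tag{2}$$
and $\beta=0$ gives SGD. Like Liu and Yuan, we use an auxiliary sequence. Put $\kappa=\beta/(1-\beta)$ for SHB and $\kappa=\beta^2/(1-\beta)$ for SNAG. Then
$$z_n:=x_n+\kappa v_n\quad\text{satisfies}\quad z_{n+1}=z_n-\gamma_ng_n,\qquad\gamma_n:=\frac{\alpha_n}{1-\beta}.\tag{3}$$

A step-size rule is *predictable* if each $\alpha_n>0$ is $\mathcal F_n$-measurable.

**Definition.** A *band* is a pair of deterministic sequences $0<a_n\le b_n$ with $b_n\to0$ such that, for some $K$ and all large $n$,
$$1\le\frac{a_n}{a_{n+1}}\le1+Ka_n,\qquad1\le\frac{b_n}{b_{n+1}}\le1+Ka_n.\tag{4}$$
We write $s_n=a_n^{3/2}b_n^{-1/2}$.

For example, $(n^{-p},n^{-q})$ is a band whenever $0<q\le p\le1$. Condition (4) gives $1/a_{n+1}-1/a_n\le K$. Hence, for some $c>0$ and all large $n$,
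$$a_n\ge c/n,\qquad\sqrt{a_n}-\sqrt{a_{n+1}}\le Ka_n^{3/2}.\tag{5}$$
In particular, $\sum a_n=\infty$.

## 3 The width of the band decides saddle avoidance

### 3.1 Statement of the main results

Assumptions 1–3 are in force throughout. Each result holds for both methods in (2) and every $\beta\in[0,1)$.

**Theorem 1 (Avoidance).** *Consider a band with $\sum s_n=\infty$, any predictable rule and any initial condition. Let $\mathcal B$ be the event that $a_n\le\alpha_n\le b_n$ for all large $n$. Almost surely on $\mathcal B$, the sequence $x_n$ does not converge to a strict saddle point. Moreover, for every compact strict saddle manifold $\mathcal S$,*
$$\mathbb P\big(\mathcal B\cap\{\operatorname{dist}(x_n,\mathcal S)\to0\}\big)=0.$$

When $b_n=O(a_n)$ the series diverges. Theorem 1 therefore includes the steps $\Theta(n^{-p})$ for all $0<p\le1$.

**Theorem 2 (Trapping).** *Consider a band with $\sum s_n<\infty$ and a nondegenerate saddle $x^*$ of index one. For every $\varepsilon>0$ and all sufficiently large $N$, there are a predictable rule with $a_n\le\alpha_n\le b_n$ and a neighborhood $\mathcal O$ of $(x^*,0)$ such that every run started at time $N$ from $(x_N,v_N)\in\mathcal O$ satisfies*
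$$\mathbb P(x_n\to x^*)\ge1-\varepsilon,\qquad\mathbb E\sum_{n\ge N}\frac{\alpha_n^2}{b_n}\le\varepsilon.$$
*In particular, the Robbins–Monro conditions hold almost surely.*

If $b_n=o(\sqrt{a_n})$, the rule we construct takes only the values $a_n$ and $b_n$. The second bound then gives $\mathbb E\sum_{n\ge N}(\alpha_n-a_n)\le\varepsilon$. So the trapping rule differs by an arbitrarily small total amount from a schedule that avoids saddles.

Call a family of rules *safe* if each of its members almost surely avoids strict saddle points and each compact strict saddle manifold, for every objective, oracle and initial condition at time $1$.

**Corollary 3.**

1. *The predictable rules in a given band are safe if and only if $\sum s_n=\infty$. For the band $(n^{-p},n^{-q})$ this means $3p-q\le2$. For $(1/n,\,(1+\log n)^\nu/n)$ with $\nu\ge0$, it means $\nu\le2$.*
2. *Let $0<p\le1$. The predictable rules with $\alpha_n\to0$ and $\liminf n^p\alpha_n>0$ almost surely are safe if and only if $p\le2/3$.*

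*In every unsafe case and every dimension, avoidance fails from an open set of initial conditions, with Robbins–Monro steps, on a finite-sum problem satisfying all five assumptions of Liu and Yuan (2023).*

The rule in Theorem 2 uses the stable manifold of $x^*$. The following scheduler uses only the sampled gradients and a fixed unit vector $\ell$:
$$u_N=0,\qquad\alpha_n=\begin{cases}a_n,&|u_n|\le\sqrt{a_n},\\ b_n,&|u_n|>\sqrt{a_n},\end{cases}\qquad u_{n+1}=(1-a_n)u_n-(\alpha_n+a_n)\langle\ell,g_n\rangle.\tag{6}$$
In the spirit of Kesten (1958), it prefers the larger step when recent gradients fail to cancel.

**Theorem 4 (Trapping from observed gradients).** *Let $a_n=n^{-p}$ and $b_n=n^{-q}$, where $p<1$ and $1/2<q<3p-2$. Let $x^*$ be a nondegenerate saddle of index one, and let $e$ be a unit eigenvector for the negative Hessian eigenvalue. There is $\omega_0>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $N$, there is a neighborhood $\mathcal O$ of $(x^*,0)$ such that (6) gives $\mathbb P(x_n\to x^*)\ge1-\varepsilon$ whenever $(x_N,v_N)\in\mathcal O$ and $\|\ell-e\|\le\omega_0$.*

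If $\ell$ is drawn uniformly from the sphere, (6) is a single scheduler, independent of the problem, for which every such saddle is a trap with positive probability. Every unsafe polynomial band with $1/2<q\le p\le1$ contains a band covered by Theorem 4: when $p=1$, decrease $p$ slightly.

The restriction to index one cannot be removed.

**Proposition 5.** *Suppose that $b_n=o(\sqrt{a_n})$ and that the noise covariance at each point is a multiple of the identity. Then the conclusions of Theorem 1 hold for saddle points and compact saddle manifolds of index at least two, whether or not $\sum s_n$ diverges.*

The condition $b_n=o(\sqrt{a_n})$ holds whenever $\sum b_n^2<\infty$, since then $nb_n^2\to0$.

### 3.2 Outline of the proof

The series can be guessed from $f(x)=-x^2/2$. With step $\alpha$, noise dominates drift in the region $|x|\lesssim\sqrt\alpha$. Using $a_n$, the iterate moves out to distance $\sqrt{a_n}$ about once every $1/a_n$ iterations. If we then switch to $b_n$, it behaves like a fair random walk up to distance $\sqrt{b_n}$. It reaches that distance before returning with probability about $\sqrt{a_n/b_n}$. The expected number of escapes is therefore of order $\sum a_n\sqrt{a_n/b_n}=\sum s_n$.

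The proofs are organized as follows.

1. Section 3.3 estimates the momentum and the distance to a center-stable manifold.
2. Section 3.4 proves Theorem 1 and Proposition 5 using smoothed versions of that distance.
3. Section 3.5 constructs a supermartingale for the slow–fast rule and proves Theorem 2 and Corollary 3.
4. Section 3.6 proves Theorem 4 by adding the scheduler's estimation error to the Lyapunov function.

Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. The starting time $N$ is always chosen last and is as large as needed. For a sequence $X_n$ we write $\Delta X_n=X_{n+1}-X_n$.

### 3.3 Preliminary estimates around a strict saddle

**Lemma 6.** *If $n$ is large, $\|g_n\|\le G$ and $\alpha_n\le b_n$, then*
$$\|v_{n+1}\|^2\le\beta\|v_n\|^2+\frac{G^2\alpha_n^2}{1-\beta},\qquad\frac{\|v_{n+1}\|}{b_{n+1}}\le\frac{1+\beta}2\,\frac{\|v_n\|}{b_n}+2G.\tag{7}$$

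*Proof.* For the first bound, apply convexity to $v_{n+1}=\beta v_n+(1-\beta)(-\gamma_ng_n)$. For the second, use the triangle inequality and $b_n/b_{n+1}\to1$. ∎

The numbers of negative, zero and positive Hessian eigenvalues are constant along a strict saddle manifold. We may therefore use the center-stable manifold theorem in the following form. It also underlies Mertikopoulos et al. (2020, Appendix C) and Liu and Yuan (2023, Section 3.4).

**Proposition 7 (Fenichel, 1979, Theorem 9.1).** *Let $\mathcal S$ be a single strict saddle point or a compact strict saddle manifold. There is an embedded $C^2$ submanifold $\mathcal M\supset\mathcal S$, without boundary, to which $\nabla f$ is tangent. Its normal space at each $x\in\mathcal S$ is the span of the eigenvectors of $\nabla^2f(x)$ with negative eigenvalues.*

Near $\mathcal S$, the nearest-point projection $\pi$ onto $\mathcal M$ is well defined and $C^1$. Put $w(z)=z-\pi(z)$, and let $Q(z)$ be the orthogonal projection onto the normal space at $\pi(z)$. Note that $Q(z)w(z)=w(z)$.

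**Lemma 8.** *There is a compact neighborhood $U$ of $\mathcal S$ such that, for $z\in U$ and all sufficiently small $h$,*
$$\|w(z+h)\|\ge\|w(z)+Q(z)h\|-C\|h\|^2,\tag{8}$$
$$\|Q(z)\nabla f(z)\|\le C\|w(z)\|,\qquad-\langle w(z),\nabla f(z)\rangle\ge c\|w(z)\|^2.\tag{9}$$

*Proof.* We have
$$Q(z)w(z+h)=w(z)+Q(z)h-Q(z)\big(\pi(z+h)-\pi(z)\big).$$
The last term is the normal component of a chord of length $O(\|h\|)$ in a $C^2$ manifold, so it is $O(\|h\|^2)$. This proves (8).

Tangency gives $Q(z)\nabla f(\pi(z))=0$, and hence
$$Q(z)\nabla f(z)=Q(z)\int_0^1\nabla^2f\big(\pi(z)+tw(z)\big)\,w(z)\,dt.$$
The Hessian is negative definite on the normal spaces along $\mathcal S$. By continuity and compactness it remains uniformly so nearby, which proves (9). ∎

### 3.4 Almost sure avoidance in narrow bands

**Proof of Theorem 1.** Take $\mathcal S,\mathcal M,U$ as above and put $V_n=\operatorname{dist}(z_n,\mathcal M)$. For integers $k$ and $N$, define
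$$T=\inf\{n\ge N:\ z_n\notin U,\ \text{or }\|v_n\|>kb_n,\ \text{or }\alpha_n\notin[a_n,b_n]\}.$$
This is a stopping time because the rule is predictable. The events $E_{k,N}=\{T=\infty,\ V_n\to0\}$ increase with $N$. It suffices to prove that
$$\lim_{N\to\infty}\mathbb P(E_{k,N})=0\quad\text{for each }k.\tag{10}$$

Indeed, on $\mathcal B$ a bounded trajectory has $\|v_n\|=O(b_n)$ by (7). Every critical point in $U$ lies on $\mathcal M$ by (9). Thus, on $\mathcal B$, some $E_{k,N}$ occurs if $x_n$ approaches $\mathcal S$ or converges to a critical point in the interior of $U$. Countably many such interiors cover all strict saddle points.

Fix $k$, on which constants may now depend, and let $N\le n<T$. Put $Q_n=Q(z_n)$ and $\bar w_n=w(z_n)-\gamma_nQ_n\nabla f(z_n)$. By (9),
$$(1+c\gamma_n)V_n\le\|\bar w_n\|\le2V_n.\tag{11}$$
Since $\|\nabla f(x_n)-\nabla f(z_n)\|\le C\|v_n\|$, equations (3) and (8) give
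$$V_{n+1}\ge\|\bar w_n-\gamma_nQ_n\zeta_n\|-R_n,\qquad R_n:=C\alpha_n(\alpha_n+\|v_n\|)\le C\alpha_nb_n.\tag{12}$$

**Step 1: drift of a smoothed distance.** For a parameter $\lambda\ge1$, set
$$r_n=\sqrt{a_n/\lambda},\qquad\rho_n=\sqrt{V_n^2+r_n^2},\qquad t_n=r_n/\rho_n\in(0,1].$$
Let $F(w)=\sqrt{\|w\|^2+r_n^2}$. It is increasing in $\|w\|$, it is $1$-Lipschitz in each of $w$ and $r_n$, and $\nabla^2F\succeq r_n^2F^{-3}I$. By (5) and (12),
$$\rho_{n+1}\ge F(\bar w_n-\gamma_nQ_n\zeta_n)-R_n-Ka_nr_n.$$

The function $s\mapsto\mathbb E_nF(\bar w_n-sQ_n\zeta_n)$ is convex and has derivative zero at $s=0$. Its value at $\gamma_n$ is therefore at least its value at $a_n$. For $0\le s\le a_n$, we have $F(\bar w_n-sQ_n\zeta_n)\le2\rho_n+Ca_n\le3\rho_n$. Taylor's formula, (1) and (11) yield
$$\mathbb E_nF(\bar w_n-\gamma_nQ_n\zeta_n)\ge F(\bar w_n)+c\frac{a_n^2r_n^2}{\rho_n^3}\ge\rho_n+c\frac{a_nV_n^2}{\rho_n}+c\frac{a_n^2r_n^2}{\rho_n^3},$$
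with $c$ independent of $\lambda$. Consequently,
$$\mathbb E_n\Delta\rho_n\ge a_n\rho_n\big[c(1-t_n^2)+c\lambda t_n^4-Kt_n\big]-R_n.$$
The bracket is at least $c/2$ when $t_n$ is below a small constant independent of $\lambda$. For all other $t_n$, it is at least $c/2$ once $\lambda$ is large. Fix such a $\lambda$. Since $\rho_n\ge r_n$,
$$\mathbb E_n\Delta\rho_n\ge ca_n^{3/2}-R_n.\tag{13}$$

**Step 2: departure to distance $M\sqrt{b_n}$.** Fix $M\ge1$ and let
$$\tau=T\wedge\inf\{n\ge N:V_n>M\sqrt{b_n}\}.$$
For $N\le n<\tau$, we have $\|\bar w_n-\gamma_nQ_n\zeta_n\|\le3M\sqrt{b_n}$. Apply the inequality $((y-R)^+)^2\ge y^2-2Ry$, valid for $y,R\ge0$, to (12). Together with (1) and (11), it gives
$$\mathbb E_n\Delta(V_n^2)\ge\sigma^2\alpha_n^2-6M\sqrt{b_n}\,R_n.\tag{14}$$

Define $G_n=\rho_n+AV_n^2-\|v_n\|^2$. By (7), (13) and (14),
$$\mathbb E_n\Delta G_n\ge ca_n^{3/2}-(1+6AM\sqrt{b_n})R_n+(A\sigma^2-C)\alpha_n^2+(1-\beta)\|v_n\|^2.$$
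Young's inequality gives $2R_n\le(1-\beta)\|v_n\|^2+C\alpha_n^2$. Choose $A$ large, and then $N$ so that $6AM\sqrt{b_N}\le1$. We obtain $\mathbb E_n\Delta G_n\ge ca_n^{3/2}$ for $N\le n<\tau$.

On $\{\tau>N\}$, the bound on a single step gives $-Cb_n^2\le G_n\le C_M\sqrt{b_n}$ for $N\le n\le\tau$. Hence, for $N\le n<\tau$,
$$\mathbb E_n\frac{G_{n+1}}{\sqrt{b_{n+1}}}-\frac{G_n}{\sqrt{b_n}}\ge cs_n-Cb_n^2\big(b_{n+1}^{-1/2}-b_n^{-1/2}\big)\ge cs_n-C\big(\sqrt{b_n}-\sqrt{b_{n+1}}\big).$$
The last term is summable, and $G_n/\sqrt{b_n}$ is bounded up to time $\tau$. Summing gives $\mathbb E\sum_{N\le n<\tau}s_n<\infty$. Since $\sum s_n=\infty$, we conclude that $\tau<\infty$ almost surely.

**Step 3: no return.** Suppose that $n<T$ and $V_n\ge M_0\sqrt{b_n}$, where $M_0\ge1$. Projecting onto $\bar w_n$ in (12) and using (11), we get $V_{n+1}\ge V_n(1+D_n)$, where
$$D_n=c\gamma_n-\frac{\gamma_n\langle\bar w_n/\|\bar w_n\|,\zeta_n\rangle+R_n}{V_n}.$$
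The distance $V_n$ is bounded on $U$, so $|D_n|\le C\alpha_n/V_n\le1/2$. The inequality $(1+D)^{-1}\le1-D+2D^2$ for $|D|\le1/2$ gives
$$\mathbb E_n\frac{V_n}{V_{n+1}}\le1-c\alpha_n+C\frac{\alpha_nb_n}{V_n^2}\le1,$$
provided that $M_0$ is a large constant. This constant is independent of $M$ and $N$.

Take $M>M_0$. On $\{\tau<T\}$, start the process $1/V_n$ at $\tau$, and stop it at $T$ or when $V_n<M_0\sqrt{b_\tau}$. It is a nonnegative supermartingale with initial value below $1/(M\sqrt{b_\tau})$. By the maximal inequality, the conditional probability that $V_n$ falls below $M_0\sqrt{b_\tau}$ before $T$ is at most $M_0/M$.

Together with Step 2, this shows that $\mathbb P(E_{k,N})\le M_0/M$ for all large $N$. Since $M$ is arbitrary, (10) follows. ∎

**Proof of Proposition 5.** Keep $T,r_n,\rho_n,t_n$, with $\lambda$ to be chosen again. Now take
$$F(w,r)=\log(r+\rho),\qquad\rho=\sqrt{\|w\|^2+r^2}.$$
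Writing $s=\|w\|$, we compute
$$s\,\partial_sF=1-\frac r\rho,\qquad\frac1s\,\partial_s(s\,\partial_sF)=\frac r{\rho^3},\qquad0\le\partial_sF\le\frac1\rho=\partial_rF.$$
Thus the trace of $\nabla_w^2F$ on any subspace of dimension at least two containing $w$ is at least $r/\rho^3$. By homogeneity, $\|\nabla_w^3F\|\le C/\rho^3$.

Let $L_n=\log(r_n+\rho_n)$ and $N\le n<T$. Because $b_n=o(r_n)$, the value of $\rho$ stays between $\rho_n/2$ and $3\rho_n$ in a Taylor expansion about $(\bar w_n,r_n)$. Using (11), (12) and isotropy, we obtain
$$\begin{aligned}\mathbb E_n\Delta L_n&\ge c\alpha_n(1-t_n)+c\frac{\alpha_n^2r_n}{\rho_n^3}-C\frac{\alpha_n^3}{\rho_n^3}-C\frac{R_n+a_nr_n}{\rho_n}\\&\ge\alpha_n\big[c(1-t_n)+c\lambda t_n^3-Ct_n\big],\end{aligned}$$
with constants independent of $\lambda$. As in Step 1, a large $\lambda$ gives $\mathbb E_n\Delta L_n\ge ca_n$.

On $\{T>N\}$, the process $L_n$ is bounded above up to time $T$, and $L_N\ge\log r_N$. Hence $\mathbb E\sum_{N\le n<T}a_n<\infty$. So $T<\infty$ almost surely, which proves (10). ∎

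### 3.5 Lyapunov analysis of the trapping rule

Fix a smooth even probability density $\chi$ supported in $[-1/2,1/2]$, and define
$$h_n(u)=\int\big|u+\sqrt{a_n}\,t\big|\,\chi(t)\,dt.$$
Then $h_n(u)=|u|$ for $|u|\ge\sqrt{a_n}/2$, and for large $n$,
$$|u|\le h_{n+1}(u)\le h_n(u)\le|u|+\sqrt{a_n},\qquad|h_n'|\le1,\qquad0\le h_n''\le C/\sqrt{a_n}.\tag{15}$$
Monotonicity in $n$ holds because the integral is an even convex function of $\sqrt{a_n}$.

**Proof of Theorem 2.** Normalize $x^*=0$ and $f(0)=0$, and let $e$ be a unit unstable eigenvector. The manifold $\mathcal M$ is a hypersurface, so locally $\mathcal M=\{u=0\}$ for a $C^2$ function $u$ with $\nabla u(0)=e$. On a small closed ball $B$ about $0$,
$$\|\nabla u\|\ge\tfrac12,\qquad|\langle\nabla u,\nabla f\rangle|\le C|u|,\qquad f(z)+|u(z)|\ge c\|z\|^2,\qquad f\le C\|\nabla f\|^2.\tag{16}$$
The second bound holds because $\langle\nabla u,\nabla f\rangle$ is $C^1$ and vanishes on $\mathcal M$. The third holds because $f+Cu^2$ has a positive definite Hessian at $0$ for large $C$. The fourth follows from nondegeneracy.

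Put $u_n=u(z_n)$. When $x_n,z_n,z_{n+1}\in B$ and $\alpha_n$ is small, Taylor's formula, (1) and (16) give
$$|\Delta u_n|\le C_1\alpha_n,\qquad|\mathbb E_n\Delta u_n|\le C\alpha_n(|u_n|+\alpha_n+\|v_n\|),\qquad\mathbb E_n(\Delta u_n)^2\ge c\alpha_n^2.\tag{17}$$

**Step 1: the rule.** Set $\eta=1/(2C_1)$ and $Y_n=h_n(u_n)/\sqrt{b_n}$. Let $\delta\le1/8$ be small enough that $B$ contains the ball of radius $(2+\kappa)\delta$, and define
$$T=\inf\{n\ge N:\max(Y_n,\|z_n\|,\|v_n\|)>\delta\}.$$
For $N\le n<T$, choose
$$\alpha_n=\begin{cases}a_n,&|u_n|\le\sqrt{a_n}\quad\text{(slow step)},\\ \min(b_n,\eta|u_n|),&|u_n|>\sqrt{a_n}\quad\text{(fast step)}.\end{cases}\tag{18}$$
For $n\ge T$, choose $\alpha_n=a_n$. This rule is predictable. It lies in the band because $\eta\sqrt{a_n}\ge a_n$ for large $n$.

Assume that $T>N$. With $\phi(y)=y-y^2$, define
$$W_n=\phi(Y_n)+\frac{\|v_n\|^2}{\sqrt{b_n}}+f(z_n).$$
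For $n\le T$, we have $Y_n\le1/4$, $\|z_n\|\le2\delta$ and $|u_n|\le Y_n/4$. By (16),
$$W_n\ge\tfrac12Y_n+\|v_n\|^2+c\|z_n\|^2.\tag{19}$$

**Step 2: the drift of $\phi(Y_n)$.** We claim that, if $\delta$ is small, then for $N\le n<T$,
$$\mathbb E_n\Delta\phi(Y_n)\le-\alpha_nY_n-c\frac{\alpha_n^2}{b_n}+C\frac{\alpha_n\|v_n\|}{\sqrt{b_n}}+Cs_n.\tag{20}$$
Let $\tilde Y=h_n(u_{n+1})/\sqrt{b_n}$. By (4) and (15), $Y_{n+1}\le(1+Ka_n)\tilde Y\le1/4$. Since $0\le\phi'\le1$ on $[0,1/4]$,
$$\Delta\phi(Y_n)\le\phi'(Y_n)(\tilde Y-Y_n)-(\tilde Y-Y_n)^2+Ka_n\tilde Y.$$

In a slow step, $Y_n$ and $\tilde Y$ are at most $3\sqrt{a_n/b_n}$. By (15) and (17),
$$\mathbb E_n(\tilde Y-Y_n)\le Cs_n+Ca_n\|v_n\|/\sqrt{b_n}.$$
Each of $a_n\tilde Y$, $a_nY_n$ and $a_n^2/b_n$ is $O(s_n)$, so (20) holds.

In a fast step, $|\Delta u_n|\le|u_n|/2$. Therefore $\tilde Y-Y_n=\operatorname{sgn}(u_n)\Delta u_n/\sqrt{b_n}$ and $\tilde Y\le2Y_n$. By (17),
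$$\mathbb E_n\Delta\phi(Y_n)\le C\alpha_nY_n+C\frac{\alpha_n(\alpha_n+\|v_n\|)}{\sqrt{b_n}}-c\frac{\alpha_n^2}{b_n},$$
with constants independent of $\delta$. We also have $\alpha_nY_n\le\delta\alpha_n^2/b_n$. If $\alpha_n=b_n$, this is the inequality $Y_n\le\delta$. If $\alpha_n=\eta|u_n|$, it is the inequality $\sqrt{b_n}\le\delta\eta$. Taking $\delta$ small and then $N$ large proves (20).

**Step 3: the supermartingale.** The other terms of $W_n$ satisfy
$$\Delta\frac{\|v_n\|^2}{\sqrt{b_n}}\le-\frac{1-\beta}2\,\frac{\|v_n\|^2}{\sqrt{b_n}}+C\frac{\alpha_n^2}{\sqrt{b_n}},$$
$$\mathbb E_n\Delta f(z_n)\le-\alpha_n\|\nabla f(z_n)\|^2+C\alpha_n(\alpha_n+\|v_n\|).$$
Add these to (20) and use $C\alpha_n\|v_n\|\le\frac{1-\beta}4\|v_n\|^2+C'\alpha_n^2$. Terms of order $\alpha_n^2/\sqrt{b_n}$ are absorbed by $-c\alpha_n^2/b_n$. With the last bound in (16), we obtain
$$\mathbb E_nW_{n+1}\le(1-ca_n)W_n-c\frac{\alpha_n^2}{b_n}+Cs_n\qquad(N\le n<T).$$
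Hence
$$W_{n\wedge T}+c\sum_{N\le j<n\wedge T}\Big(a_jW_j+\frac{\alpha_j^2}{b_j}\Big)+C\sum_{j\ge n}s_j\tag{21}$$
is a nonnegative supermartingale. Denote its initial value by $J_N$.

If $(x_N,v_N)=(0,0)$, then (5) and the monotonicity of $b_n$ give
$$W_N\le Y_N\le\sqrt{a_N/b_N}\le K\sum_{j\ge N}s_j.$$
Thus, for large $N$, there is a neighborhood $\mathcal O$ of $(0,0)$ on which $T>N$ and $J_N$ is as small as we wish.

On $\{T<\infty\}$, (19) gives $W_T\ge c\delta^2$, so $\mathbb P(T<\infty)\le CJ_N/\delta^2$. On $\{T=\infty\}$, convergence of (21) shows that $W_n$ converges and that $\sum a_nW_n<\infty$. Its limit must be zero, and (19) gives $x_n\to0$.

Finally, $a_n^2/b_n\le s_n$, so (21) also gives $\mathbb E\sum_{n\ge N}\alpha_n^2/b_n\le CJ_N$. ∎

**Proof of Corollary 3.** Sufficiency in part 1 is Theorem 1.

For sufficiency in part 2, fix $\varepsilon>0$. By Egorov's theorem, there are $a>0$ and a deterministic nonincreasing sequence $b_n'\to0$ such that, with probability at least $1-\varepsilon$, we have $an^{-p}\le\alpha_n\le b_n'$ for all large $n$. We may assume that $b_n'\ge an^{-p}$. The averages $b_n=n^{-1}\sum_{j\le n}b_j'$ dominate $b_n'$, decrease to zero and satisfy $b_n/b_{n+1}\le1+1/n$. So $(an^{-p},b_n)$ is a band, and $s_n\ge cn^{-3p/2}$ is not summable for $p\le2/3$. Apply Theorem 1 and let $\varepsilon\to0$.

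For necessity in part 1, write $x^{(1)}$ for the first coordinate and take
$$f(x)=\tfrac12\|x\|^2+2\cos x^{(1)},\qquad\nabla f(x;\xi)=\nabla f(x)+\xi,$$
where $\xi$ is uniform on $\{0,\pm e_1,\dots,\pm e_d\}$. The gradient is Lipschitz, and its norm tends to infinity with $\|x\|$. The noise is bounded and uniformly exciting, and $\mathbb E\|\nabla f(x;\xi)\|^2\le\|\nabla f(x)\|^2+1$. Thus the five assumptions of Liu and Yuan hold. The origin is a saddle with Hessian $\operatorname{diag}(-1,1,\dots,1)$.

Take $N$ and $\mathcal O$ from Theorem 2 with $\varepsilon=1/2$. Use $\alpha_n=a_n$ before time $N$. Switch to the rule of that theorem if $(x_N,v_N)\in\mathcal O$, and otherwise keep using $a_n$, which is square summable. With probability $(2d+1)^{1-N}$, all the noise before time $N$ vanishes. On this event, $(x_N,v_N)$ is a continuous function of $(x_1,v_1)$ fixing $(0,0)$. Hence $\mathbb P(x_n\to0)>0$ on a neighborhood of that initial condition.

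For necessity in part 2, apply this example to the band $(n^{-p},n^{-q})$ with $0<q<3p-2$. ∎

### 3.6 Trapping analysis for the gradient-based scheduler

**Proof of Theorem 4.** Normalize $x^*=0$, and write $H=\nabla^2f(0)$ and $He=-\mu e$. The hypotheses give
$$a_n=o(b_n),\qquad b_n=o(\sqrt{a_n}),\qquad b_n/b_{n+1}=1+o(a_n).$$
Since $p+(p-q)/2>1$, we can fix $\theta\in(0,1)$ such that $\sum a_n(a_n/b_n)^{\theta/2}<\infty$.

Now $u_n$ denotes the statistic in (6). Let $\omega=\|\ell-e\|\le1/2$, and define the stable component and the estimation error by
$$y_n=z_n-\langle e,z_n\rangle e,\qquad m_n=(1-\beta)\langle\ell,z_n\rangle-u_n.$$
Equations (3) and (6) give $\Delta m_n=a_n(u_n+\langle\ell,g_n\rangle)$. In particular, $m_n$ moves slowly even during fast steps.

For parameters $A\ge1$ and $0<\delta\le\eta\le1$, put
$$X_n=(u_n,y_n,Am_n),\qquad\rho_n=\sqrt{a_n+\|X_n\|^2},\qquad\Lambda_n=h_n(u_n)+\eta\rho_n,$$
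and let $T=\inf\{n\ge N:\Lambda_n>\delta\sqrt{b_n}\}$. Below, unprimed constants are independent of $\eta,\delta,A,\omega$. We have $\eta\rho_n\le\Lambda_n\le3\rho_n$ and $\|z_n\|\le C\rho_n$.

Assume that $\|v_N\|\le b_N$. For $N\le n<T$ we have $\rho_n\le\sqrt{b_n}$, and induction using (7) gives $\|v_n\|\le Cb_n$. Thus $\nabla f(x_n)=Hz_n+O(b_n)$. With $\mu'=\mu/(1-\beta)$, it follows that
$$\begin{aligned}\mathbb E_n\langle\ell,g_n\rangle&=-\mu'(u_n+m_n)+O(\omega\rho_n+\sqrt{a_n}),\\ \mathbb E_n\Delta y_n&=-\gamma_n\big(Hy_n+O(\sqrt{a_n})\big).\end{aligned}\tag{22}$$

Put $\tilde\rho=\sqrt{a_n+\|X_{n+1}\|^2}$ and $D=h_n(u_{n+1})+\eta\tilde\rho-\Lambda_n$. Then
$$\Lambda_{n+1}\le\Lambda_n+D,\qquad\tilde\rho-\rho_n\le\frac{\langle X_n,\Delta X_n\rangle}{\rho_n}+\frac{\|\Delta X_n\|^2}{2\rho_n}.\tag{23}$$

**Fast steps.** Since $Aa_n\le b_n$ for large $n$, we have $\|\Delta X_n\|\le Cb_n$ and $\|\mathbb E_n\Delta X_n\|\le Cb_n\rho_n$. Since $|u_n|>\sqrt{a_n}$ and $b_n=o(\sqrt{a_n})$,
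$$D=\operatorname{sgn}(u_n)\Delta u_n+\eta(\tilde\rho-\rho_n),\qquad|D|\le\Lambda_n/2.$$
By (1), $\mathbb E_n(\Delta u_n)^2\ge\sigma^2b_n^2$, while $|\tilde\rho-\rho_n|\le Cb_n$. For small $\eta$, these bounds and (23) give
$$\mathbb E_nD^2\ge\frac{\sigma^2b_n^2}4,\qquad\mathbb E_nD\le\frac{Cb_n\Lambda_n}\eta+\frac{C\eta b_n^2}{\Lambda_n}.$$
For $|t|\le1/2$, we have $(1+t)^\theta\le1+\theta t-ct^2$. Therefore
$$\mathbb E_n\Lambda_{n+1}^\theta\le\Lambda_n^\theta\Big[1+\frac{Cb_n}\eta-(c-C\eta)\frac{b_n^2}{\Lambda_n^2}\Big].$$
Fix $\eta$ small enough that also $C\eta\le c/2$. As $b_n^2/\Lambda_n^2\ge b_n/\delta^2$, we can then fix $\delta$ so that the bracket is at most $1-b_n$.

**Slow steps.** Here $|u_n|\le\sqrt{a_n}$, $|\Delta u_n|\le Ca_n$ and $\|\Delta X_n\|\le CAa_n$. By (22),
$$|\mathbb E_n\Delta u_n|\le Ca_n\big(\sqrt{a_n}+(A^{-1}+\omega)\rho_n\big),$$
$$\mathbb E_n\Delta m_n=-\mu'a_nm_n+O\big(a_n(\sqrt{a_n}+\omega\rho_n)\big).$$
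The matrix $H$ is positive definite on $e^\perp$, and $\|y_n\|^2+A^2m_n^2\ge\rho_n^2-2a_n$. Since $\rho_n\ge\sqrt{a_n}$, it follows that
$$\langle X_n,\mathbb E_n\Delta X_n\rangle\le-(c-CA\omega)a_n\rho_n^2+CAa_n^{3/2}\rho_n.$$
Combining this with (15) and (23) gives
$$\mathbb E_nD\le a_n\rho_n\big[C(A^{-1}+\omega)-\eta(c-CA\omega)\big]+CA^2a_n^{3/2}.$$
Choose $A$ large and then $\omega_0$ small, so that the bracket is at most $-c\eta/2$ for $\omega\le\omega_0$. Concavity and $\Lambda_n\ge\eta\sqrt{a_n}$ now give
$$\mathbb E_n\Lambda_{n+1}^\theta\le(1-c'a_n)\Lambda_n^\theta+C'a_n^{1+\theta/2}.\tag{24}$$

**Conclusion.** Taking $c'\le1$, inequality (24) holds for both kinds of step. Set $W_n=(\Lambda_n/\sqrt{b_n})^\theta$. Because $b_n/b_{n+1}=1+o(a_n)$,
$$\mathbb E_nW_{n+1}\le W_n+2C'a_n(a_n/b_n)^{\theta/2}\qquad(N\le n<T).$$
Optional stopping yields
$$\mathbb P(T<\infty)\le\delta^{-\theta}\Big(W_N+2C'\sum_{n\ge N}a_n(a_n/b_n)^{\theta/2}\Big).$$
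Let $\mathcal O=\{\|x_N\|<\sqrt{a_N},\ \|v_N\|<b_N\}$. On this set $\Lambda_N\le CA\sqrt{a_N}$, so the right side tends to zero uniformly as $N\to\infty$. On $\{T=\infty\}$, we have $\|x_n\|\le C\sqrt{b_n}\to0$. ∎

## 4 Conclusions

For predictable step sizes, the saddle avoidance theorem for SGD, SHB and SNAG extends exactly as far as the divergence of $\sum a_n^{3/2}b_n^{-1/2}$. The threshold is the same for every dimension and every momentum parameter. Beyond it, the Robbins–Monro conditions and uniformly exciting noise do not protect any nondegenerate saddle of index one.

Our trapping rules were designed for this purpose, and we do not claim that a scheduler in common use is trapped. That question remains open, as does the exact threshold for saddles of higher index under anisotropic noise.

## References

- S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26, 2016.
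- A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. *Electronic Journal of Statistics*, 15, 2021.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68, 1999.
- O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP Probabilités et Statistiques*, 32:395–427, 1996.
- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31:53–98, 1979.
- O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19, 2014.
- H. Kesten. Accelerated stochastic approximation. *Annals of Mathematical Statistics*, 29:41–59, 1958.
- J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
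- S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
- J. Liu and Y. Yuan. Almost sure saddle avoidance of stochastic gradient methods without the bounded gradient assumption. arXiv preprint, February 2023.
- J. M. McNamara. A regularity condition on the transition probability measure of a diffusion process. *Stochastics*, 15:161–182, 1985.
- P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.
- J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
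- O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- H. Renlund. Generalized Pólya urns via stochastic approximation. arXiv:1002.3716, 2010.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257, 1971.
- X. Wang and M. Johansson. Bandwidth-based step-sizes for non-convex stochastic optimization. arXiv:2106.02888, 2021.
- X. Wang and Y.-X. Yuan. On the convergence of stochastic gradient descent with bandwidth-based step size. arXiv:2102.09031, 2021.
- L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.
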